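# Optimal Non-Adaptive Learning of a Hidden Hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many edge-detecting queries a randomized non-adaptive algorithm needs to learn an arbitrary hidden hypergraph with $n$ vertices, at most $s$ edges and rank at most $r\le s$. For $s=n^{o(1)}$ and vanishing error the answer is $(1+o(1))\ln n/C(s,r)$, where $C(s,r)$ is given by an explicit formula. The rank may be fixed or may grow. For every $\varepsilon>0$ we give a polynomial time algorithm that is within a factor $1+\varepsilon$ of this number. For all $n\ge 12s^2$ our bounds agree up to an absolute constant, and the query complexity is $\Theta\big(\sqrt r\binom{s+r}{r}\log n\big)$.

## 1 Introduction

A hypergraph on the vertex set $[n]=\{1,\dots,n\}$ is hidden from us. It has at most $s$ edges, each of size at most $r$, and no edge contains another. An *edge-detecting query* names a set of vertices and is told whether some edge lies inside it. We must choose all the queries in advance and then recover the hypergraph.

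Torney [19] posed the problem for pooling experiments in which a reaction needs several substances together. It is the same problem as learning a monotone DNF with at most $s$ terms of size at most $r$ (an $s$-term $r$-MDNF) from membership queries, and we use that language. As in [1], we assume $r\le s$. Adaptive and multistage algorithms are studied in [2, 4, 10].

The first general method is due to Gao et al. [12]. It queries a cover-free family and examines all monomials of size at most $r$, which takes time about $n^r$. Macula et al. [15, 16] gave randomized designs that isolate one term and then identify it. Abasi, Bshouty and Mazzawi [1] combined this idea with hashing. With the families of Bshouty and Gabizon [7], they obtained a deterministic polynomial time algorithm that asks $\binom{s+r}{r}^{1+o(1)}\log n$ queries as $r\to\infty$. This determines the exponent of the query complexity.

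The query complexity itself is known for $r=1$, which is group testing. There $(1+o(1))s\log_2 n$ queries are optimal for small $s$ and vanishing error [11, 17], and Coja-Oghlan et al. [8] found the exact threshold and an efficient algorithm for polynomial $s$. For $r=2$, Abasi and Bshouty [3] proved a lower bound for randomized algorithms that is quadratic in $s$. Far fewer queries suffice when the hidden graph or hypergraph is itself random [6, 14, 18]. For a worst-case target we know of no earlier determination of the leading constant for any $r\ge2$, or of the order of magnitude when $r$ grows.

We determine both for randomized algorithms. Let $h(z)=-z\ln z-(1-z)\ln(1-z)$ and
$$c(z)=\frac{z^{r-1}\,h\big((1-z)^s\big)}{s},\qquad 
C(s,r)=\begin{cases}\max_{0\le z\le 1}c(z)& r<s,\\ c(1/2)& r=s.\end{cases}$$

**Main result (Theorems 1 and 4).** *For $n\ge s$, every non-adaptive algorithm with error probability at most $\delta$ asks at least*
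$$\frac{(1-\delta-2s^2/n)\ln(n/s)-1}{C(s,r)}$$
*queries. For every fixed $\varepsilon>0$ there is a polynomial time non-adaptive algorithm with error probability $o(1)$ that asks at most*
$$\frac{(1+\varepsilon)\ln n+O_\varepsilon(\ln s)}{C(s,r)}$$
*queries.*

For example, graphs with $s\to\infty$ edges, $s=n^{o(1)}$, take $(1.237\ldots+o(1))s^2\ln n$ queries. The table compares the bounds, with $N=\sqrt r\binom{s+r}{r}$. Its second and third rows are what a union bound gives when the cited methods are run with random queries.

| Reference | Query complexity | Time |
|---|---|---|
| [1, 7], deterministic, $r\to\infty$ | $N^{1+o(1)}\log n$ | $poly(n,N)$ |
| Method of [12] | $O(r\cdot N\log n)$ | $n^{r}\,poly(n,N)$ |
| Method of [1, 15, 16] | $O(r\log s\cdot N\log n)$ | $poly(n,N)$ |
| This paper, $n\ge12s^2$ | $\Theta(N\log n)$ | $poly(n,N)$ |
| This paper, $s=n^{o(1)}$ | $(1+\varepsilon)\ln n/C(s,r)$ | $poly(n,N)$ |
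| Lower bound, $s=n^{o(1)}$ | $(1-o(1))\ln n/C(s,r)$ | |

The lower bound comes from a *sunflower*, that is, $s$ edges with $r-1$ common vertices. For the upper bound we prove an entropy inequality which says that no hypergraph is harder than a sunflower. We then give decoders that attain this rate in polynomial time. The exponent of the running time depends on $\varepsilon$. We do not close the gap for zero-error algorithms, which is the open problem of the minimum size of cover-free families.

Section 2 contains definitions and elementary estimates. Section 3 proves the lower bound and Section 4 the entropy inequality. Section 5 gives a first algorithm, which is optimal up to a constant factor and is efficient when there are few variables. Section 6 uses it to build the second algorithm, which attains the sharp constant.

## 2 Definitions

### 2.1 Learning Monotone DNF

We identify an assignment with its set of ones and a term with its set of variables. Every DNF is reduced, so no term contains another. The terms of the target are nonempty. A variable is *relevant* if it occurs in a term.

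A randomized non-adaptive algorithm chooses its queries using only $n,s,r$ and its random bits. It has *error* $\delta$ if, for every $s$-term $r$-MDNF $f$, it outputs $f$ with probability at least $1-\delta$. As in [1], polynomial time means polynomial in $n$ and $\binom{s+r}{r}$. We treat the real parameters of our algorithms as exact. Rational approximations with polynomially many bits change the error negligibly.

### 2.2 Some Functions

For $0<z<1$ put
$$L(z)=\ln\frac1{1-z},\qquad \chi(z)=\frac{(1-z)L(z)}{z}=1-\sum_{i\ge1}\frac{z^i}{i(i+1)},$$
$$\psi(z)=\frac{h(z)}z=\ln\frac1z+\chi(z),\qquad \eta(z)=\frac{zh'(z)}{h(z)}=1-\frac{L(z)}{h(z)}.$$
We use four facts.

**(F1)** The function $\chi$ decreases from $1$ to $0$, with $\chi(z)\ge1-z$ and $\chi(1/2)=\ln2$. The function $\ell\mapsto\psi(e^{-\ell})$ is increasing and concave, and it vanishes at $0$. These statements follow from the formulas for $\chi$. Also $\psi'(z)=-L(z)/z^2$.

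**(F2)** The function $\eta$ is strictly decreasing, because $h/L=1-z+(z/L(z))\ln(1/z)$ is. Also $\eta(1/2)=0$, and $\eta\le1-1/\psi$ because $L(z)\ge z$.

**(F3)** For $z\le1/2$ let $w=(1-z)/z$, and put
$$D_1(w)=\ln(1/z)-\chi(z),\qquad D_2(w)=\ln(2/z)-2\chi(z).$$
Both vanish at $w=1$ and increase with $w$. For $w\le3/2$ we have $D_1(w)\ge0.3(w-1)$ and $D_2(w)\ge0.1(w-1)$.

Indeed, $D_1'=\frac2{1+w}-\ln(1+\frac1w)$ and $D_2'=\frac3{1+w}-2\ln(1+\frac1w)$. These are positive since $(1+w)\ln(1+\frac1w)\le2\ln2$. The bound on $D_1$ holds because $D_1''=\frac{1-w}{w(1+w)^2}\le0$ and $D_1(3/2)>0.15$. The bound on $D_2$ follows from $D_2=2D_1-\ln\frac{1+w}2$.

**(F4)** If $t\ge1$ is an integer and $z\le1/2$, then $tz(1-z)^{t-1}\le1/2$. The left side is at most the probability that a binomial variable with parameters $t,z$ is odd, which is $(1-(1-2z)^t)/2$.

### 2.3 The Optimal Density

Let $\theta$ be the maximizer of $c$ if $r<s$, and let $\theta=1/2$ if $r=s$. From now on
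$$C=C(s,r)=c(\theta),\quad q=1-\theta,\quad w=q/\theta,\quad y=q^s,\quad p=\theta^rq^s.$$
We write $C=\gamma\,\theta^rq^{s-1}$, where
$$\gamma=\frac{w\psi(y)}s=\chi(\theta)+\xi,\qquad \xi=\frac{w\chi(y)}s. \tag{1}$$

**Lemma 1.** *Let $p_0=r^rs^s/(r+s)^{r+s}$.*

1. *We have $\theta\le1/2$ and $y\le1/2$. If $r<s$, then $(r-1)w=s\eta(y)$.*
2. *We have $p\le p_0\le C\le4p$. Hence $1/p$ and $1/C$ are both $\Theta\big(\sqrt r\binom{s+r}r\big)$, and $1/p\ge\binom{s+r}r$.*
3. *We have $s\theta=O(r)$.*

*Proof.* Part 1 is clear for $r=s$, so let $r<s$. The derivative $c'(z)$ has the sign of
$$(r-1)\frac{1-z}{z}-s\,\eta\big((1-z)^s\big), \tag{2}$$
which is strictly decreasing in $z$. So $\theta$ is its unique zero, and $\eta(y)\ge0$ gives $y\le1/2$. Since $s\ge2$, we have $sL(2^{-s})/h(2^{-s})\le4/(3\ln2)<2$. Thus (2) is negative at $z=1/2$, and $\theta<1/2$.

The maximum of $z^r(1-z)^s$ is $p_0$, attained at $r/(r+s)$. Since $c(z)\ge z^r(1-z)^s$, we get $p\le p_0\le C$. Next, $C\le\theta^{r-1}y\,(L(\theta)+1/s)$. Here $1/s\le L(\theta)/\ln2$ because $y\le1/2$, and $L(\theta)\le2\theta\ln2$. So $C\le4p$. The rest of part 2 follows from Stirling's formula and the binomial theorem.

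Finally, $\theta^re^{-s\theta}\ge p\ge p_0/4\ge\frac14\big(\frac r{2es}\big)^r$. So $a=s\theta/r$ satisfies $ae^{-a}\ge1/(8e)$ and is bounded. ∎

### 2.4 Random Examples

An *example* is a query $x$ whose entries are independently $1$ with probability $\theta$. It is *positive* if $f(x)=1$ and *negative* otherwise. It *isolates* a term $T$ if $T$ is the only term it contains. By choosing one variable to be zero in each unwanted term, we get for a DNF with $t$ terms
$$\Pr[x\text{ isolates }T]\ge\theta^{|T|}q^{t-1},\qquad \Pr[U\subseteq x,\ f(x)=0]\ge\theta^{|U|}q^{t}\ \text{ if } f(U)=0. \tag{3}$$

We use Harris's inequality [13]: under a product distribution, two decreasing events are positively correlated, and an increasing and a decreasing event are negatively correlated. We also use Chernoff's bound: a sum of independent $[0,1]$ variables with mean at least $\mu$ is below $(1-\varepsilon)\mu$ with probability at most $e^{-\varepsilon^2\mu/2}$. Entropy is measured in nats.

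## 3 The Lower Bound

**Theorem 1.** *Let $n\ge s$. If a non-adaptive algorithm learns $s$-term $r$-MDNF with $Q$ queries and error $\delta$, then*
$$Q\cdot C\ge(1-\delta-2s^2/n)\ln(n/s)-1.$$

*Proof.* Let $R$ denote the right side. Let $Z$ be the random bits of the algorithm, and let $z_j$ be the fraction of ones in query $j$. Choose the entries of $U=(u_1,\dots,u_{r-1})$ and $V=(v_1,\dots,v_s)$ independently and uniformly from $[n]$. Take the target
$$f=x_{u_1}\cdots x_{u_{r-1}}(x_{v_1}\vee\dots\vee x_{v_s}),$$
and let $Y$ be the vector of answers. Then
$$H(Y\mid U,Z)\le\sum_jH(Y_j\mid U,Z)=s\,\mathbf E\sum_jc(z_j).$$

With probability at least $1-\delta-2s^2/n$, the chosen indices are distinct and the output is correct. In that case $Y,U,Z$ determine $V$ up to its $s!$ orderings. Fano's inequality for lists gives
$$H(Y\mid U,Z)\ge I(V;Y\mid U,Z)\ge(1-\delta-2s^2/n)\,s\ln(n/s)-\ln2.$$
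So $\mathbf E\sum_jc(z_j)\ge R$. This proves the theorem for $r<s$.

For $r=s$, apply the same argument also to $x_{u_1}\vee\dots\vee x_{u_{s-1}}\vee x_{v_1}\cdots x_{v_s}$. It gives $\mathbf E\sum_jc(1-z_j)\ge R$. Now
$$c(z)+c(1-z)=\frac{(z(1-z))^{s-1}}{s}\Big(s\,h(z)+1-\sum_{i\ge1}\frac{z^{si+1}+(1-z)^{si+1}}{i(i+1)}\Big).$$
Both factors are nonnegative and largest at $z=1/2$. So $c(z)+c(1-z)\le2C$, and adding the two bounds finishes the proof. ∎

## 4 The Entropy Inequality

For the sunflower, the answer to an example has entropy exactly $sC$ given the common variables. That is $C$ for each of the other variables. In this section we show that no target gives less.

**Lemma 2.** *Let $r\ge2$, let $t\ge1$ be an integer and let $a=t\theta q^{t-1}$. Then $\psi(a\theta^{j-1})\ge j\gamma$ for $1\le j\le r$.*

*Proof.* By (F4), $a\le1/2$. If $r=s$, then (F1) gives
$$\psi(a\theta^{j-1})\ge\psi(2^{-j})\ge\tfrac js\psi(2^{-s})=j\gamma.$$

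Let $r<s$. The left side of the claim is concave in $j$, so we need only treat $j=r$ and $j=1$. For $j=r$ it is enough to prove $\psi(\theta^{r-1}/2)\ge r\gamma$. By (1), this says
$$(r-2)D_1(w)+D_2(w)+\chi(\theta^{r-1}/2)\ge r\xi. \tag{4}$$
By Lemma 1, $\xi\le w/s=\eta(y)/(r-1)$.

*Suppose $r\ge3$.* Then $\gamma\le r/(r-1)$, so $\eta(y)\psi(y)=(r-1)\gamma\le r$. By (F2), $\eta(y)\le1-\eta(y)/r$, that is, $\eta(y)\le r/(r+1)$. Since also $s\ge r+1$,
$$r\xi\le\frac r{r+1}\,w',\qquad\text{where } w'=\min\Big\{w,\frac r{r-1}\Big\}\le\frac32.$$
By (F3), the left side of (4) is at least $(0.3r-0.5)(w'-1)+\chi(2^{-r})$. Both bounds are linear in $w'$, so we compare them at the endpoints. At $w'=1$ we have $\chi(2^{-r})\ge1-2^{-r}\ge r/(r+1)$. At $w'=r/(r-1)$ the lower bound is at least $0.2+\chi(1/8)>1.13$, and the upper bound is $r^2/(r^2-1)\le9/8$. This proves (4).

*Suppose $r=2$.* Then $\eta(y)\ln(1/y)=\chi(\theta)\le1$. Since $\eta(0.17)\ln(1/0.17)>1.04$, we have $y>0.17$. Therefore
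$$\xi=\eta(y)\chi(y)\le\eta(0.17)\chi(0.17)<0.54.$$

- If $s\ge4$, then (2) is negative at $z=1/3$, because $(2/3)^4<0.2$ and $\eta(0.2)>0.55$. So $\theta<1/3$, and the left side of (4) is at least $D_2(2)+\chi(1/6)>1.08>2\xi$.
- If $s=3$, then (2) is negative at $z=0.4$, because $\eta(0.216)>0.53$. So $\theta<0.4$ and $2\xi\le2\eta(0.216)\chi(0.216)<0.95$. The left side of (4) is at least $D_2(1.5)+\chi(0.2)>0.96$.

It remains to treat $j=1$. In all cases $\xi<0.54$. Maximizing over real $t$ gives $a\le1/(e\chi(\theta))$. Since $\chi(a)\ge\ln2$ and $\ln2\le\chi(\theta)\le1$,
$$\psi(a)\ge1+\ln\chi(\theta)+\ln2\ge\chi(\theta)+0.63>\gamma.\qquad∎$$

**Theorem 2.** *Let $f$ be an $s$-term $r$-MDNF, let $J$ be a set of its relevant variables, and let $x$ be an example. Write $x_{\bar J}$ for the entries of $x$ outside $J$. Then*
$$H\big(f(x)\mid x_{\bar J}\big)\ge|J|\cdot C.$$

*Proof.* Let $r_v$ be the size of the smallest term containing $v$, with $r_v=\infty$ if there is none. We show that if $f$ has at most $t\le s$ terms, then every set $J$ satisfies
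$$H\big(f(x)\mid x_{\bar J}\big)\ge\gamma\,q^{t-1}\sum_{v\in J}\theta^{r_v}. \tag{5}$$
This implies the theorem, since $C=\gamma q^{s-1}\theta^r$. We use induction on the number of relevant variables outside $J$. We may assume that $f$ is not constant and has exactly $t$ terms.

First suppose that all relevant variables are in $J$. By (3),
$$P:=\sum_Tq^{t-1}\theta^{|T|}\le\Pr[f(x)=1]\le1-q^t,$$
where $T$ ranges over the terms. By concavity, $H(f(x))\ge\min\{h(P),h(q^t)\}$. Let $S=\gamma q^{t-1}\sum_T|T|\theta^{|T|}$, which is at least the right side of (5). By (F1), (1) and $j\theta^{j-1}\le1$,
$$h(q^t)\ge q^t\,\frac ts\,\psi(y)=\gamma\,t\theta q^{t-1}\ge S.$$
If $r=1$, then $H(f(x))=h(q^t)$ and we are done. If $r\ge2$, then Jensen's inequality and Lemma 2 give
$$h(P)\ge\frac1t\sum_Th\big(tq^{t-1}\theta^{|T|}\big)\ge S.$$

Now let $u\notin J$ be relevant, and let $f_0,f_1$ be the restrictions of $f$ to $x_u=0$ and $x_u=1$. They have at most $t-1$ and $t$ terms respectively, and
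$$H(f\mid x_{\bar J})=q\,H(f_0\mid x_{\bar J})+\theta\,H(f_1\mid x_{\bar J}).$$
Apply (5) to both. Take a relevant $v\in J$ and a smallest term $T$ containing it. If $u\notin T$, then $T$ is a term of $f_0$, and $v$ contributes at least $q\cdot\gamma q^{t-2}\theta^{|T|}$. If $u\in T$, then $T\setminus\{u\}$ is a term of $f_1$, and $v$ contributes at least $\theta\cdot\gamma q^{t-1}\theta^{|T|-1}$. Either way it contributes its share of (5). ∎

## 5 The First Algorithm

In this section the target has $k\ge s$ variables, and $k$ exceeds a large constant. Let $m=\lceil A_0\ln k/p\rceil$, where $A_0$ is a large absolute constant.

The usual decoder keeps every set of size at most $r$ that lies in no negative example. With only $m$ examples it can keep false terms. We therefore also require positive examples that smaller terms do not explain.

Let $f_{<j}$ be the disjunction of the terms of $f$ of size less than $j$. An example $x$ *qualifies* for a set $U$ if $U\subseteq x$ and $f_{<|U|}(x)=0$. Given a sample of $m$ examples, $U$ *passes* if at least $mp/2$ examples qualify for it and all of them are positive.

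**Lemma 3.** *With probability $1-O(1/k)$, the sets of size between $1$ and $r$ that pass are exactly the terms of $f$.*

*Proof.* By (3) and Chernoff's bound, a term fails with probability at most $e^{-mp/8}$. A set that properly contains a term has no qualifying example.

It remains to consider a set $U$ with $f(U)=0$ and $|U|=j\le r$. Let $u$ be the number of terms of size at least $j$. If $u=0$, every qualifying example is negative. Otherwise let $d\ge1$ be the minimum of $|T\setminus U|$ over those $u$ terms. A minimizing $T$ has $|U\setminus T|\le d$. So at most $s\,r^dk^d\le k^{3d}$ sets $U$ have given values of $j$ and $d$. We claim that each passes with probability at most $e^{-dmp/8}$. The lemma then follows from a union bound.

By Harris's inequality, an example contains $U$ and is negative with probability at least $\theta^rq^{s-u}(1-\theta^d)^u$. This is at least $p$, and for $d\ge2$ it is at least $p(1+\theta)^u\ge pu\theta$. One such example makes $U$ fail. This proves the claim if $d\le8$ or $u\theta\ge d/8$.

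In the remaining case, Harris's inequality shows that a qualifying example is positive with probability at most $u\theta^d\le(d/4)2^{-d}\le e^{-d/4}$. The probability that at least $mp/2$ examples qualify and all are positive is then at most $e^{-dmp/8}$. ∎

Lemma 3 recovers $f$, one size at a time, from any list that contains its terms. The next lemma gives a short list.

**Lemma 4.** *From at most $4m$ examples one can compute, in time $m\cdot2^{O(\log^3k)}$, a list of $2^{O(\log^3k)}$ sets that contains every term of $f$ with probability $1-O(1/k)$.*

*Proof.* Take independent samples $S_0$ and $S_{s+1}$ of size $m$, and $S_1,\dots,S_s$ of size $\lceil m/s\rceil$. Since $m\ge s$, this is at most $4m$ examples.

Call $U$ *plausible* if $|U|\le r$ and no negative example of $S_0$ contains $U$. Every term is plausible. If $f(U)=0$ and $|U|\le r-\log_2r$, then by (3) $U$ is plausible with probability at most $e^{-rmp}$. So we may assume that
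$$\text{every plausible } U \text{ with } f(U)=0 \text{ has } |U|>r-\log_2r. \tag{6}$$

Let $\tau=\lceil8\log_2k\rceil$. We maintain a family $\mathcal L$, initially empty. Call an example *new* if it is positive and contains no member of $\mathcal L$.

1. For $i=1,\dots,s$ do the following. If $S_i$ has fewer than $s\tau$ new examples, leave the loop. Otherwise take the first $s\tau$ of them, and add to $\mathcal L$ every plausible intersection of $\tau$ of these.
2. Let $\rho=\lceil\log_2(2|\mathcal L|+2)\rceil$. List all sets within Hamming distance $2\rho+\log_2r$ of a member of $\mathcal L$.
3. List all intersections of $\tau$ examples among the first $k^5$ new examples of $S_{s+1}$.

Since $\rho=O(\log^2k)$, the size and time bounds hold.

Fix the current $\mathcal L$ and a term $T$. Given that an example is new and contains $T$, each variable outside $T$ is $1$ with probability at most $1/2$, by Harris's inequality. So the first $\tau$ such examples in a fresh sample, if they exist, have intersection exactly $T$, except with probability $k2^{-\tau}$. We may assume this for every term and each of $S_1,\dots,S_{s+1}$.

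In a completed round of step 1, some term lies in $\tau$ of the $s\tau$ examples. It was not in $\mathcal L$ before, and it is added. So if all $s$ rounds are completed, every term is listed.

Suppose we leave the loop early, and let $\nu$ be the probability that an example is new. A round with $\nu m\ge4s^2\tau$ leaves the loop with probability at most $e^{-s\tau}$. So we may assume $\nu m<4s^2\tau$. By Markov's inequality, we may then assume that step 3 sees all the new examples of $S_{s+1}$.

Fix a term $T$, and let $\mathcal L'$ consist of the members of $\mathcal L$ that contain no term other than $T$. Suppose some $U\in\mathcal L'$ has $|U\setminus T|\le\rho$. Then either $T\subseteq U$, or $f(U)=0$ and (6) gives $|T\setminus U|\le\rho+\log_2r$. In both cases step 2 lists $T$.

Otherwise, an example that contains $T$ contains no member of $\mathcal L'$ with probability at least $1/2$. By Harris's inequality and (3), an example isolates $T$ and contains no member of $\mathcal L'$ with probability at least $p/2$. Such an example is new. Except with probability $e^{-mp/16}$, the sample $S_{s+1}$ has at least $mp/4\ge\tau$ of them, and step 3 lists $T$. ∎

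> **Algorithm I**
> 1. Ask the examples of Lemma 4.
> 2. Form the list of Lemma 4, or the list of all sets of size at most $r$.
> 3. Set $g\leftarrow0$. For $j=1,\dots,r$, add to $g$ all listed sets of size $j$ that pass on $S_0$, using $g_{<j}$ in place of $f_{<j}$.

Lemma 3 concerns all sets at once, so it does not matter that the list depends on $S_0$. Induction on $j$ gives the following.

**Theorem 3.** *Algorithm I learns an $s$-term $r$-MDNF on $k\ge s$ variables with $O(\ln k/C)$ non-adaptive queries and error $O(1/k)$. It runs in time $m\cdot\min\{k^{O(r)},2^{O(\log^3k)}\}$.*

## 6 The Second Algorithm

Following the reduction in [1], we hash the variables into a few buckets. Algorithm I learns the target as a function $F$ of the buckets. We then find the relevant variable in each relevant bucket, one digit at a time.

Fix $0<\varepsilon\le1/3$. In this section constants may depend on $\varepsilon$, and $n$ is large in terms of $\varepsilon$. Put
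$$\Lambda=\ln(s\ln n),\qquad k=\lceil e^{5\Lambda}\rceil.$$
For the running time we use
$$\min\{e^{O(r\Lambda)},e^{O(\Lambda^3)}\}\le(n/p)^{O(1)}. \tag{7}$$
To see this, recall that $1/p\ge\max\{2^r,(s/r)^r\}$. If $s\ge r^2$, then $s^r\le p^{-2}$ and $(\ln n)^r\le r!\,n\le n/p$. If $s<r^2$, then $\Lambda^3=O(r+\ln n)$.

We need one more inequality.

**Lemma 5.** *For integers $u\ge1$ and $d\ge2$ we have $q^{1-u}L\big((1-\theta^d)^u\big)\ge d\,\chi(\theta)$.*

*Proof.* Call the left side $G(u)$, and allow real $u\ge1$. We have
$$L\big((1-\theta^d)^u\big)\ge\ln\frac1{u\theta^d}\ge\frac d2\ln\frac1{u\theta^2}.$$
Put $a=u\theta$. If $a\le1/2$, then $G(u)\ge\frac d2\ln(2/\theta)\ge d\chi(\theta)$ by (F3).

Let $1/2\le a\le1$. We have $q^{1-u}\ge2a$ for integer $u$ by (F4). This also holds for $u=1/\theta$, since $q^{1-1/\theta}=e^{\chi(\theta)}\ge2$. For these $u$ we get $G(u)\ge da\ln\frac1{a\theta}$. This bound is concave in $a$, and by (F3) it is at least $d\chi(\theta)$ at $a=1/2$ and at $a=1$.

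It remains to show that $G$ is nondecreasing for $u\ge1/\theta$. With $z=(1-\theta^d)^u$ we have $(\ln G)'=L(\theta)-L(\theta^d)/\chi(z)$. If $z\le1/2$, then $\chi(z)>1/2$ and $L(\theta^d)\le L(\theta)/2$. If $z\ge1/2$, then $D_1\ge0$, applied at $1-z$, gives $\chi(z)\ge\ln(1/z)=uL(\theta^d)$, and $1/u\le\theta\le L(\theta)$. In both cases $(\ln G)'\ge0$. ∎

Consider the following *labeling problem*. Let $F$ be an $s$-term $r$-MDNF on the variables $[k]$. Each variable $v$ has an unknown label $a_v\in[B]$. A query is a table $X:[k]\times[B]\to\{0,1\}$, and its answer is $F(X(1,a_1),\dots,X(k,a_k))$. The tables are chosen without knowing $F$. The decoder is given $F$ and must find the labels of its relevant variables.

We call $X(v,a_v)$ the *value* of $v$. A *random table* has independent entries, each equal to $1$ with probability $\theta$. A tuple $b$ of labels for a set $J$ *fires* on $X$ if $X(v,b_v)=1$ for all $v\in J$.

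The next proof uses two standard ideas. Case 1 is the conditional entropy criterion from screening theory [5, 17]. Case 3 rotates the order of successive decoding, as is done for multiple access channels [9].

**Lemma 6.** *There is a $B$ with $1\le\ln B\le O(\Lambda+\sqrt{\ln n})$ for which the labeling problem can be solved with $(1+O(\varepsilon))\ln B/C$ non-adaptive queries, error at most $e^{-2\Lambda}$ and time $(n/p)^{O(1)}$. The constant in $O(\varepsilon)$ is absolute.*

*Proof.* Let $r_0=1+2/\varepsilon$, and let $A$ be a sufficiently large constant.

**Case 1: $r\le r_0$ and $s\le(\ln\ln n)^3$.**

Take $B=\lceil e^{\sqrt{\ln n}}\rceil$ and $m=\lceil(1+3\varepsilon)\ln B/C\rceil$ random tables. Search the at most $B^{rs}=n^{o(1)}$ labelings of the relevant variables for one that agrees with all the answers.

Consider a labeling that is wrong exactly on a nonempty set $J$. Given the values of all variables, it agrees with the answers with probability $e^{-(I_1+\dots+I_m)}$. Here $e^{-I_i}$ is the probability of the $i$th answer given the values outside $J$ in table $i$. The $I_i$ are independent and lie in $[0,\ln(1/p)]$. By Theorem 2, their mean is at least $|J|C$. So, except with probability $\exp(-\varepsilon^2mC/(2\ln(1/p)))$,
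$$I_1+\dots+I_m\ge(1-\varepsilon)m|J|C\ge(1+\varepsilon)|J|\ln B.$$
There are at most $B^{|J|}$ such labelings and at most $2^{rs}$ sets $J$. Since $\ln(1/p)=O(\ln 2s)$, the error is at most $\exp(-(\ln n)^{1/3})\le e^{-2\Lambda}$.

**Case 2: $r>r_0$.**

Let $C_0=\chi(\theta)\theta^rq^{s-1}$. Since $\xi\le1/(r-1)$ and $\chi(\theta)\ge\ln2$, equation (1) gives $C_0\le C\le(1+\varepsilon)C_0$. Take $B=\lceil e^{A\Lambda}\rceil$ and $m=\lceil(1+3\varepsilon)\ln B/C_0\rceil$ random tables. Then
$$(1-\varepsilon)mC_0\ge(1+\varepsilon)\ln B,\qquad mp\ge A\Lambda/4.$$

Let $K$ be the set of variables whose labels have been found. Call a term *open* if it is not contained in $K$, and let $u$ be the number of open terms. Choose an open term $T$ for which $J=T\setminus K$ is smallest, breaking ties by a fixed rule. We will find all the labels in $J$ and then repeat. The resulting sequence of at most $s$ pairs $(K,T)$ depends only on $F$, so we may analyze one fixed pair.

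Call a table *eligible* if the variables of $T\cap K$ have value $1$ and no term inside $K$ is satisfied. The decoder can check this. Accept a tuple $b\in[B]^J$ if it fires on at least
$$M=(1-\varepsilon)m\theta^rq^{s-u}$$
eligible tables and all the eligible tables on which it fires are positive. As in (3), a table is eligible and the true tuple fires on it with probability at least $\theta^rq^{s-u}$. So the true tuple is rejected with probability at most $e^{-\varepsilon^2mp/2}$.

Suppose $b$ is wrong only at $v$. By (3), except with probability $e^{-\varepsilon^2mp/2}$, at least $(1-\varepsilon)m\theta^{r-1}q^s$ negative tables give value $1$ to all of $T\setminus\{v\}$. This event does not depend on $b_v$. For $b$ to be accepted, $X(v,b_v)$ must be $0$ on all these tables. This has probability at most $e^{-(1-\varepsilon)mC_0}\le B^{-1-\varepsilon}$.

Suppose $b$ is wrong in $d\ge2$ places. Condition on a table being eligible and $b$ firing on it. This concerns only the values in $K$, the values at the $|J|-d$ correct places, and entries with wrong labels. By the choice of $T$, each open term has at least $d$ variables whose values are unaffected. By Harris's inequality, the table is negative with probability at least $(1-\theta^d)^u$. By Lemma 5, $b$ is accepted with probability at most
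$$\exp\big(-M\,L((1-\theta^d)^u)\big)\le e^{-(1-\varepsilon)dmC_0}\le B^{-(1+\varepsilon)d}.$$
At most $(rB)^d$ tuples are wrong in $d$ places. So for large $A$, with probability at least $1-e^{-4\Lambda}$, the true tuple is the only one accepted.

It can be found by trying all $e^{O(r\Lambda)}$ tuples. It can also be found as follows. Let $\tau=\lceil(1-\varepsilon)m\theta^rq^{s-1}\rceil$, which is $\Theta(\ln B)$ with absolute constants. Consider every set of $\tau$ tables among the first $4s\tau$ eligible positive ones. For each $v\in J$ pick a label whose entry is $1$ on all $\tau$ tables, if there is one, and test the resulting tuple.

The true tuple fires on at least $\lceil M\rceil\ge\tau$ eligible tables. It fires on an eligible table with probability $\theta^{|J|}$, while an eligible table is positive with probability at most $u\theta^{|J|}$. So, except with probability $e^{-\tau}$, the first $\tau$ eligible tables on which it fires form one of the sets considered. A given wrong label has entry $1$ on all of them with probability $\theta^\tau\le B^{-1-\varepsilon}$, because $\ln(1/\theta)\ge\chi(\theta)$. Thus the true tuple is found, except with probability $e^{-4\Lambda}$, among $e^{O(\Lambda^2)}$ trials.

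By (7), the faster of the two searches takes polynomial time. A union bound over the at most $s$ steps finishes this case.

**Case 3: $r\le r_0$ and $s>(\ln\ln n)^3$.**

Here $s\to\infty$ with $n$. By Lemma 1, $\lambda=\ln(1/y)$ lies between $\ln2$ and a constant. Also $s\theta=(1-o(1))\lambda$ and $s\theta^2=o(1)$. Choose a constant integer $W$ with $\psi(y^{1/W})\le\varepsilon$, and put
$$R(t)=y^tL(y^{1-t}),\qquad R_i=R(i/W)\quad(0\le i<W).$$
The $R_i$ lie between two positive constants. Since $L(z)/z$ increases with $z$, the function $R$ is increasing. By (F1) and $\psi(y)\ge1$,
$$\frac1W\sum_iR_i\ge\int_0^{1-1/W}R(t)\,dt=\frac y\lambda\big(\psi(y)-\psi(y^{1/W})\big)\ge(1-\varepsilon)\frac{h(y)}\lambda.$$
Let
$$m=\lceil A\Lambda/\theta^r\rceil,\qquad \mu=m\theta^r,\qquad B_i=\lfloor e^{(1-\varepsilon)\mu R_i}\rfloor,\qquad B=\prod_iB_i.$$
Then $\ln B=O(\Lambda)$ and $\ln B\ge(1-2\varepsilon-o(1))WmC$. So we may ask $Wm$ queries.

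View a label as an element of $[B_0]\times\dots\times[B_{W-1}]$. Give each variable an independent uniform class in $\mathbb Z_W$. There are $W$ phases. In phase $t$, the *priority* of a variable is its class plus $t$, reduced to $\{0,\dots,W-1\}$. A variable of priority $i$ uses only component $i$ of its label in that phase. Each phase asks $m$ random tables on these components. Every variable has each priority once, so it suffices to decode every phase.

Fix a phase. A variable is *known* if its current component has been found. While some relevant variable is unknown, one of the following steps finds at least one more.

*Step A: some term has exactly one unknown variable.* Among all such variables choose $v$ of least priority $i$, and let $T$ be its term. Let $Z$ be the set of $v'\notin T$ such that $(T\setminus\{v\})\cup\{v'\}$ contains a term. Then $|Z|\le s$. Split $Z$ into $Z_<$ and $Z_\ge$ according to whether the priority is less than $i$. By the choice of $v$, all of $Z_<$ is known. By Hoeffding's inequality, except with probability $2e^{-2\sqrt s}\le e^{-5\Lambda}$,
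$$|Z_<|\le si/W+s^{3/4},\qquad |Z_\ge|\le s(1-i/W)+s^{3/4}.$$

Select the tables in which $T\setminus\{v\}$ has all values $1$ and $Z_<$ has all values $0$. Accept a candidate for $v$ if it fires on at least $(1-\varepsilon/2)\mu y^{i/W}$ selected tables and on no negative selected table. The true candidate fires on at least $(1-o(1))\mu y^{i/W}$ selected tables in expectation. So it is rejected with probability $e^{-\Omega(\mu)}$.

Now consider a selected table on which a given wrong candidate fires. It is negative if $v$ and all of $Z_\ge$ have value $0$ and no term with two or more variables outside $T\setminus\{v\}$ is satisfied. This has probability at least
$$q^{1+|Z_\ge|}-s\theta^2\ge y^{1-i/W}-o(1).$$
Hence the wrong candidate is accepted with probability at most $e^{-(1-\varepsilon/2-o(1))\mu R_i}$. The sum over the $B_i$ candidates is $e^{-\Omega(\mu)}$.

*Step B: otherwise.* Among the terms with unknown variables, choose $T$ whose set $J$ of unknown variables is smallest. Then $|J|\ge2$. Let $Z$ be the set of $v'$ for which some term $T'$ has $T'\setminus T=\{v'\}$ and $|J\setminus T'|\ge2$. Such a term has fewer than $|J|$ unknown variables, and therefore none. So all of $Z$ is known.

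Select the tables in which $T\setminus J$ has all values $1$ and $Z$ has all values $0$. Accept a tuple for $J$ if it fires on at least $mp/2$ selected tables and on no negative selected table. Since $mp=\Theta(\mu)$, the true tuple is rejected with probability $e^{-\Omega(\mu)}$.

Let a tuple be wrong on a set $J'$ with $|J'|\ge2$. Every term with at most one variable outside $T\setminus J'$ contains a variable of $Z$. So a selected table on which this tuple fires is positive with probability at most $s\theta^2=o(1)$. The tuple is therefore accepted with probability at most $(s\theta^2)^{mp/2}$. There are only $e^{O(\mu)}$ tuples, and we try them all. Except with probability $e^{-\mu}$, every accepted tuple differs from the true one in at most one place.

If all accepted tuples agree in some place, we have found that variable. Otherwise each place of $J$ is changed by some accepted tuple. Since $|J|\ge2$, the true tuple is then the only accepted one within distance one of all the others.

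The events used in Step A are defined by $(T,v)$ and the priorities. Those used in Step B are defined by $(T,J)$ and the priorities. They do not depend on which other variables are known. There are $O(s)$ such pairs over all phases, and $\mu\ge A\Lambda$. The constants in $\Omega(\mu)$ do not depend on $A$. So for large $A$ the total error is at most $e^{-2\Lambda}$. ∎

This gives the following algorithm.

> **Algorithm II**
> 1. Choose a uniformly random map $\pi:[n]\to[k]$, and let $F(z)=f(z_{\pi(1)},\dots,z_{\pi(n)})$.
> 2. Ask the queries of Algorithm I for $F$.
> 3. Encode each $i\in[n]$ by $D=\lceil\ln n/\ln B\rceil$ digits $d_1(i),\dots,d_D(i)\in[B]$. For each $t\le D$ draw the tables of Lemma 6. For each table $X$, ask the query $x$ with $x_i=X(\pi(i),d_t(i))$.
> 4. Recover $F$ from the answers to step 2.
> 5. For each $t$, decode the labels of the relevant variables of $F$.
> 6. Replace each relevant variable of $F$ by the variable that has the decoded digits, and output the result.

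**Theorem 4.** *For every fixed $\varepsilon>0$, all sufficiently large $n$ and all $1\le r\le s$, there is a non-adaptive proper learning algorithm for $s$-term $r$-MDNF that asks at most*
$$\frac{(1+\varepsilon)\ln n+O_\varepsilon(\ln s)}{C(s,r)}$$
*queries, has error $O(1/\ln n)$, and runs in time polynomial in $n$ and $\binom{s+r}r$.*

*Proof.* No query of Algorithm II depends on an answer. The target has at most $rs$ relevant variables, so $\pi$ is one-to-one on them except with probability $s^4/k\le1/\ln n$. In that case $F$ is $f$ with its variables renamed. For each $t$, step 3 is then a labeling problem for $F$, in which the label of a relevant bucket is the $t$th digit of its relevant variable.

By Theorem 3 and Lemma 6, the total error is at most $1/\ln n+O(1/k)+De^{-2\Lambda}=O(1/\ln n)$. The number of queries is at most
$$\frac{(1+O(\varepsilon))(\ln n+\ln B)+O(\Lambda)}{C},$$
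and $\ln B+\Lambda=O_\varepsilon(\ln s)+o(\ln n)$. The running time is polynomial by Theorem 3, Lemma 6, (7) and Lemma 1. Rescaling $\varepsilon$ gives the statement. ∎

Theorems 1 and 4, together with Lemma 1, give the query complexity.

**Corollary 1.** *Let $1\le r\le s$ and $n\to\infty$.*

1. *If $s=n^{o(1)}$, then $(1+o(1))\ln n/C(s,r)$ non-adaptive queries are necessary and sufficient to learn a hidden hypergraph with vanishing error.*
2. *If $n\ge12s^2$, then $\Theta\big(\sqrt r\binom{s+r}r\log n\big)$ non-adaptive queries are necessary and sufficient for error $1/3$. The constants are absolute, and the bound is attained in polynomial time.*
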